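\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\so}{\mathfrak{s}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}

\title{A monotonicity structure for the polar decomposition and global convergence of gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

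\begin{abstract}
We prove that no eigenvalue of the Riemannian Hessian of the orthogonal Procrustes problem decreases along gradient descent with step size at most $1/(2\sigma_{\max})$. We deduce that, from a uniformly random start and with this fixed step size, gradient descent computes a polar factor to accuracy $\varepsilon$ with probability $1-\delta$ in $O(\kappa\log^3(n\kappa/\delta)+\kappa\log(1/\varepsilon))$ iterations. Here $n$ is the dimension and $\kappa$ a condition number. The linear rate is exact, and the result covers singular and rectangular matrices. This improves a theorem of Alimisis and Vandereycken \cite{AV}, which requires an invertible matrix, a start within distance $\pi$ of the solution, and a step size that depends on this distance.
\end{abstract}

\section{Introduction}

Let $C\in\mathbb R^{n\times n}$, $n\ge2$, be a nonzero matrix with singular values $\sigma_1\ge\dots\ge\sigma_n$. A polar factor of $C^T$ is an orthogonal matrix $X_*$ with $C^T=X_*H$, where $H=(CC^T)^{1/2}$. The polar factors are exactly the solutions of the orthogonal Procrustes problem (\cite{Higham}, Chapter 8)
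\[
f_*=\min_{X\in\mathbb O(n)}f(X),\qquad f(X)=-\Tr(CX).
\]
For this problem, Riemannian gradient descent with step size $\eta$ is the iteration
\begin{equation}\label{eq:RGD}
X_{t+1}=X_t\,e^{-\eta\sk(CX_t)},\qquad \sk(Z)=\tfrac12(Z-Z^T).
\end{equation}
It never leaves the connected component of $X_0$. We therefore fix a component $G$ of $\mathbb O(n)$ that contains a minimizer, that is, one on which $\det(CX)\ge0$. We write $\cX_*$ for the set of minimizers in $G$.

Alimisis and Vandereycken (\cite{AV}, Theorem 10) proved the following. If $C$ is invertible, $d_0=\dist(X_0,X_*)<\pi$ and $\eta\le(1+\cos d_0)/(4\sigma_1)$, then
\begin{equation}\label{eq:AV}
\dist^2(X_t,X_*)\le\Big(1-\frac{1+\cos d_0}{\pi^2}\,\sigma_n\eta\Big)^t d_0^2 .
\end{equation}
For singular $C$ they obtain the rate $O(1/t)$ in the same ball. These results are local, since a typical point of $G$ is at distance of order $\sqrt n$ from $X_*$.

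We prove a global result for the same iteration. Put
\[
\mu=\begin{cases}\frac12(\sigma_{n-1}+\sigma_n)&\text{if $C$ is invertible},\\[1mm]
\frac12\sigma_p&\text{if $C$ has rank $p<n$},\end{cases}
\qquad \kappa=\frac{\sigma_1}{\mu}.
\]
Theorem \ref{thm:main} states that for every $\eta\le1/(2\sigma_1)$ and uniformly random $X_0\in G$, with probability at least $1-\delta$,
\[
\dist(X_t,\cX_*)\le(1-\eta\mu)^{t-T_0}\quad\text{for all }t\ge T_0=O\Big(\frac{\log n}{\eta\mu}\log^2\frac{n}{\eta\mu\delta}\Big).
\]
The factor $1-\eta\mu$ cannot be improved, and $T_0$ is optimal in the worst case up to logarithmic factors. The theorem also has a deterministic part that implies \eqref{eq:AV}. Corollary \ref{cor:rect} treats rectangular matrices, which are not covered in \cite{AV}.

The proof rests on the monotonicity of the Hessian along the iterates (Section \ref{sec:structure}), which we use twice in Section \ref{sec:conv}. First, it shows that a random start is as effective as small noise injected during the run. Second, it shows that such noise removes directions of negative curvature in bulk, so that saddle points need not be escaped one at a time.

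\section{Related work}

In practice, polar factors are computed by scaled Newton or Halley iterations \cite{Higham,NBG}. Gradient descent does not compete with these methods, and our interest in it is theoretical.

The closest work is \cite{AV}; see also the thesis \cite{Thesis}, and \cite{AV2} for the symmetric eigenvalue problem. Proposition \ref{prop:local} below refines the quadratic growth and distance estimates of \cite{AV}. More recent results give local linear rates on the Stiefel manifold under a Polyak--\L ojasiewicz assumption \cite{SH}, and rates on the sphere under an alignment condition \cite{WZD}. The gradient \emph{flow} of $f$ is well understood, because the Cayley transform linearizes it \cite{DV}. That transform does not linearize \eqref{eq:RGD}.

For general smooth functions, randomly initialized gradient descent avoids strict saddle points almost surely \cite{Lee}, but it can need time exponential in the dimension \cite{Du}. Polynomial bounds hold if noise is added to the iterates \cite{Jin,CB,SFF}. Without noise, fast global convergence is known for particular problems, such as phase retrieval \cite{CCFM} and low-rank recovery \cite{HLZ}. We know of no earlier bound for \eqref{eq:RGD} with a random start and $\eta$ of order $1/\sigma_1$ that is even polynomial in $n$ and $\kappa$.

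Two of our ideas are borrowed. Comparing two orbits to show that the set of stuck points is thin is due to Jin et al.\ \cite{Jin}. Correcting a perturbed orbit by a right inverse of the linearized dynamics is the classical method of shadowing \cite{Pilyugin}, where monotone quadratic forms are also a standard tool \cite{Lewowicz}. Shadowing was applied to optimization in \cite{OL}. Here we must in addition control how the correction changes volume.

\section{Geometry of the orthogonal group}

We write $\|\cdot\|$ for the Euclidean norm of vectors, the Frobenius norm of matrices, and the induced norm of linear operators on matrices. The spectral norm is $\|\cdot\|_2$. We put $\sym(Z)=Z-\sk(Z)$, $[Z,Z']=ZZ'-Z'Z$ and $\sinc x=(\sin x)/x$. All constants implied by $O(\cdot)$ are absolute.

Let $\so$ be the space of skew-symmetric $n\times n$ matrices. The tangent space at $X$ is $X\so$ with the Frobenius inner product, and the geodesics are $x\mapsto Xe^{x\xi}$, $\xi\in\so$. For $X,X'\in G$ there is $\xi\in\so$ with
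\begin{equation}\label{eq:log}
X'=Xe^\xi,\qquad\|\xi\|=\dist(X,X'),\qquad\|\xi\|_2\le\min\{\pi,\|\xi\|/\sqrt2\}.
\end{equation}
We have $\|X-X'\|\le\dist(X,X')$ and, for $y,y'\in\so$,
\begin{equation}\label{eq:exp}
e^{-y}e^{y'}-I=\int_0^1e^{-xy}(y'-y)e^{xy'}\,dx,\qquad\dist(e^y,e^{y'})\le\|y-y'\|.
\end{equation}
The Riemannian volume is invariant under left and right multiplication, so the vector fields $X\mapsto X\xi$ have zero divergence. The uniform distribution on $G$ is the normalized volume.

A \emph{frame} for $X$ is a pair $(U,V)$ of orthogonal matrices with $X=VU^T$. In this frame, $\xi\in\so$ represents the tangent vector $V\xi U^T$.

\section{Monotonicity properties of orthogonal Procrustes}\label{sec:structure}

Iteration \eqref{eq:RGD} depends only on $\eta C$. Until Theorem \ref{thm:main} we therefore assume
\[
\eta=1,\qquad\|C\|_2\le\tfrac12,
\]
and we write $g(X)=Xe^{-\sk(CX)}$. Given a frame for $X$, let
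\[
M=U^TCV,\qquad S=\sym(M),\qquad K=\sk(M),\qquad R=\cosh(K/2).
\]
Then $\|S\|_2,\|K\|_2\le\frac12$ and $R$ is symmetric positive definite. Also $I-R=K^TZK$ for some $0\preceq Z\preceq I/8$, so
\begin{equation}\label{eq:R}
\|(I-R)w\|\le\|Kw\|/16\quad\text{for every vector or matrix }w.
\end{equation}
The eigenvalues $\lambda_1(X)\le\dots\le\lambda_n(X)$ of $S$ do not depend on the frame and are $1$-Lipschitz in $X$.

\paragraph{Riemannian gradient and Hessian:} We have $f(Ve^{x\xi}U^T)=-\Tr(Me^{x\xi})$. Hence the gradient is represented by $K$, and the Hessian by
\[
\cH\xi=\tfrac12(S\xi+\xi S),\qquad\langle\xi,\cH\xi\rangle=\langle\xi,S\xi\rangle\qquad(\xi\in\so).
\]
The eigenvalues of $\cH$ are $\frac12(\lambda_i+\lambda_j)$, $i<j$. We denote the smallest by
\[
\lambda(X)=\tfrac12(\lambda_1(X)+\lambda_2(X)).
\]

\paragraph{Frames along an orbit:} We always give $g(X)$ the frame $U_+=Ue^{K/2}$, $V_+=Ve^{-K/2}$. In this way a frame at the initial point determines frames along the whole orbit, and $M_+=e^{-K/2}Me^{-K/2}$.

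\begin{proposition}[Monotonicity]\label{prop:mono}
For all $|a|\le\frac12$,
\begin{equation}\label{eq:mono}
S_+-aI\succeq R(S-aI)R+\tfrac23K^TK.
\end{equation}
Moreover, $\lambda_j(g(X))\ge\lambda_j(X)$ for all $j$, and $f(g(X))\le f(X)-\frac12\|K\|^2$.
\end{proposition}

\begin{proof}
Let $Q=\sinh(K/2)$, so that $e^{-K/2}=R-Q$ and $R^2+Q^TQ=I$. Taking the symmetric part of $M_+$ gives
\[
S_+-aI=R(S-aI)R-Q^T(S+aI)Q+K^T\sinh K.
\]
We have $Q^TQ\preceq\frac14K^TK$ and $K^T\sinh K\succeq\sinc(\frac12)K^TK\succeq0.95K^TK$, which proves \eqref{eq:mono}.

For $a=\lambda_j(X)$, the matrix $R(S-aI)R$ has at most $j-1$ negative eigenvalues by Sylvester's law of inertia. The same then holds for $S_+-aI$, so $\lambda_j(g(X))\ge a$. Finally, $f=-\Tr S$ and
\[
\Tr S_+=\Tr S-2\Tr(Q^TSQ)+\Tr(K^T\sinh K)\ge\Tr S+\tfrac12\|K\|^2.\qedhere
\]
\end{proof}

The difference of two orbits satisfies an exact linear recursion. Let primes denote the quantities of a second point $X'\in G$ with a frame, and put
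\[
\Delta=V^TV'-U^TU'=V^T(X'-X)U',\qquad\Sigma=V^TV'+U^TU'.
\]
On $\mathbb R^{n\times n}$ define the operators
\[
\cK Z=\tfrac12(KZ-ZK'),\qquad\cL Z=\tfrac12(SZ+ZS'),\qquad D=(-\cK^2)^{1/2}.
\]
The first is skew-adjoint, the other two are self-adjoint, and all three have norm at most $\frac12$.

\begin{lemma}[Two-point formula]\label{lem:two}
We have $\cK\Sigma=-\cL\Delta$ and
\begin{equation}\label{eq:two}
\Delta_+=\cos(D)\Delta-\sinc(D)\cL\Delta.
\end{equation}
The differential of $g$ is represented in the frames by $A=\cos D-\sinc(D)\cH$, where $D$ is formed with $K'=K$ and restricted to $\so$.
\end{lemma}

\begin{proof}
Write $P_V=V^TV'$ and $P_U=U^TU'$. Then $MP_V=P_UM'$ and $M^TP_U=P_VM'^T$. Subtracting these gives $S\Delta+K\Sigma=-\Delta S'+\Sigma K'$, which is the first claim. Next,
\[
\Delta_+=e^{\cK}P_V-e^{-\cK}P_U=\cosh(\cK)\Delta+\sinh(\cK)\Sigma=\cos(D)\Delta+\sinc(D)\cK\Sigma.
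\]
For the last claim, take $(U',V')=(U,Ve^{x\xi})$ and differentiate at $x=0$.
\end{proof}

\begin{lemma}[Expansion bound]\label{lem:growth}
If $\|\Delta\|\le\frac14$ and $\lambda(X),\lambda(X')\ge-\omega$ with $\omega\ge0$, then $\|\Delta_+\|\le(1+\omega)\|\Delta\|$.
\end{lemma}

\begin{proof}
The norms do not depend on the frames. With $\xi$ as in \eqref{eq:log}, choose the frames $(I,X)$ and $(e^{-\xi/2},Xe^{\xi/2})$. Then $\Delta=2\sinh(\xi/2)$ is skew-symmetric, while $\Sigma=2\cosh(\xi/2)$ is symmetric with $\Sigma^2=4I+\Delta^2$ and $\Sigma\succeq I$.

Let $\bar K=\frac12(K+K')$. Let $\bar\cH=\frac12(\cH+\cH')$, extended by zero on symmetric matrices. Using $\cL\Delta=-\cK\Sigma$ for the middle identity, we find
\[
\sk(\cL\Delta)=\bar\cH\Delta,\quad Y:=\sym(\cL\Delta)=-\tfrac12[\bar K,\Sigma],\quad W:=\sk(\cK\Delta)=\tfrac12[\bar K,\Delta].
\]
Taking the commutator of $\bar K$ with $\Sigma^2=4I+\Delta^2$ gives $-(\Sigma Y+Y\Sigma)=\Delta W+W\Delta$. Hence $\|Y\|\le\|\Delta\|_2\|W\|\le\frac14\|D\Delta\|$.

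Put $N=I-D\cot D$, so that $D^2/3\preceq N\preceq D^2/2$ and $\|N\Delta\|\le\frac14\|D\Delta\|$. The operator $B=I-N-\bar\cH$ satisfies $0\preceq B\preceq(1+\omega)I-N$. Therefore $B^2\preceq(1+\omega)B\preceq(1+\omega)^2I-N$. By \eqref{eq:two}, $\Delta_+=\sinc(D)(B\Delta-Y)$. Since $Y$ is orthogonal to $\so$,
\begin{align*}
\|\Delta_+\|^2&\le\|B\Delta\|^2+2\langle N\Delta,Y\rangle+\|Y\|^2\\
&\le(1+\omega)^2\|\Delta\|^2-\big(\tfrac13-\tfrac18-\tfrac1{16}\big)\|D\Delta\|^2.\qedhere
\end{align*}
\end{proof}

The next lemma says that the linearized dynamics has a right inverse of polynomial size, whatever saddle points the orbit visits.

\begin{lemma}[Adjoint estimate]\label{lem:adj}
Let $A_0,A_1,\dots$ be the operators $A$ along an orbit. Let $\alpha_1,\dots,\alpha_T\in\so$, $\alpha_0=\alpha_{T+1}=0$, and $\beta_t=\alpha_t-A_t^*\alpha_{t+1}$ for $0\le t\le T$. Then $\|\alpha\|=O(T^2\|\beta\|)$, where $\|\alpha\|^2=\sum_t\|\alpha_t\|^2$ and $\|\beta\|^2=\sum_t\|\beta_t\|^2$.
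\end{lemma}

\begin{proof}
We first show that, for one step and every $\zeta\in\so$,
\begin{equation}\label{eq:lyap}
\langle\zeta,\cH_+\zeta\rangle-\langle A^*\zeta,\cH A^*\zeta\rangle\ge\tfrac16\|A^*\zeta-\zeta\|^2.
\end{equation}
Let $x=\|\cH\zeta\|$ and $k=\|K\zeta\|=\|\zeta K\|$. From $KS\zeta=2K\cH\zeta-K\zeta S$ we get $\|KS\zeta\|\le x+k/2$, and so $\langle S\zeta,(I-R)\zeta\rangle\le(x+k/2)k/8$. By \eqref{eq:mono} with $a=0$ and \eqref{eq:R},
\[
\langle\zeta,\cH_+\zeta\rangle-\langle\zeta,\cH\zeta\rangle\ge\tfrac23k^2-\tfrac14(x+\tfrac k2)k-\tfrac1{512}k^2\ge0.53k^2-0.25xk.
\]
Since $\|D\zeta\|\le k$, we have $A^*\zeta=\zeta-\cH\zeta+e$ with $\|e\|\le(\frac12+\frac1{12})\|D^2\zeta\|\le0.3k$. Thus
\begin{align*}
\langle\zeta,\cH\zeta\rangle-\langle A^*\zeta,\cH A^*\zeta\rangle
&=\langle\cH\zeta,(2I-\cH)\cH\zeta\rangle-2\langle(I-\cH)\cH\zeta,e\rangle-\langle e,\cH e\rangle\\
&\ge1.5x^2-0.9xk-0.05k^2.
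\end{align*}
As $xk\le x^2+k^2/4$, the two lower bounds add up to at least $0.19(x^2+k^2)$. On the other hand, $\|A^*\zeta-\zeta\|^2\le1.09(x^2+k^2)$. This proves \eqref{eq:lyap}.

Apply \eqref{eq:lyap} at step $t$ with $\zeta=\alpha_{t+1}$, so that $A_t^*\zeta=\alpha_t-\beta_t$, and sum over $t$. The terms $\langle\alpha_t,\cH_t\alpha_t\rangle$ telescope, leaving
\[
\tfrac16\sum_{t=0}^T\|\alpha_t-\alpha_{t+1}-\beta_t\|^2\le\|\alpha\|\|\beta\|+\tfrac12\|\beta\|^2.
\]
Since $\|\beta\|\le3\|\alpha\|$, it follows that $\sum_t\|\alpha_{t+1}-\alpha_t\|^2=O(\|\alpha\|\|\beta\|)$. Finally, $\alpha_0=0$ and Cauchy--Schwarz give $\|\alpha\|^2\le T^2\sum_t\|\alpha_{t+1}-\alpha_t\|^2$.
\end{proof}

We finish this section with the estimates needed once $\lambda$ is almost nonnegative.

\begin{proposition}[Convexity-like inequalities]\label{prop:local}
For $X\in G$ let $d=\dist(X,\cX_*)$, $d_+=\dist(g(X),\cX_*)$ and $E=2(f(X)-f_*)$.
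\begin{enumerate}
\item[(a)] $E\ge\frac25\mu d^2$.
\item[(b)] If $\lambda(X)\ge-\nu$ with $\nu\ge0$, then $E\le\nu\bar d^2+2\|K\|\bar d$, where $\bar d=\min\{d,2\sqrt n\}$.
\item[(c)] $d_+\le(1-\mu)d+d^2/4$.
\item[(d)] If $d<\pi$, then $d_+^2\le(1-\mu/4)d^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $X_*=Xe^\xi$ be a nearest minimizer, with $\xi$ as in \eqref{eq:log}, and let $\Theta=(\xi^T\xi)^{1/2}$. We use the frames $(I,X)$ and $(I,X_*)$. Since $CX_*=H$, we have $M=He^{-\xi}$, $\Delta=e^\xi-I$ and
\[
E=2\Tr(H(I-\cos\Theta))=\langle\Delta,\Delta H\rangle.
\]
The smallest positive eigenvalue of the Hessian $\cH_*$ at $X_*$ is $\mu$. Its kernel $\{\zeta\in\so:H\zeta=0\}$ consists of directions for which $X_*e^{x\zeta}$ stays in $\cX_*$. By the first variation formula, $\xi$ is orthogonal to this kernel. Hence $\Tr(H\Theta^2)=\langle\xi,\cH_*\xi\rangle\ge\mu d^2$.

(a) This follows from $2(1-\cos\theta)\ge4\theta^2/\pi^2\ge\frac25\theta^2$ on $[0,\pi]$.

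(b) Lemma \ref{lem:two} gives $S\Delta+\Delta H=-K\Sigma$, so $\langle\Delta,S\Delta\rangle+E\le2\|K\|\|\Delta\|$. We have $\Delta\Delta^T=\zeta\zeta^T$ for $\zeta=2\sinh(\xi/2)\in\so$. Thus $\langle\Delta,S\Delta\rangle=\langle\zeta,\cH\zeta\rangle\ge-\nu\|\Delta\|^2$. Also $\|\Delta\|\le\bar d$.

(c) By \eqref{eq:exp}, $d_+\le\|\xi+K\|$. Moreover $\|K+\cH_*\xi\|\le\|H(e^{-\xi}-I+\xi)\|\le d^2/4$ and $\|\xi-\cH_*\xi\|\le(1-\mu)d$.

(d) We have $\langle K,\xi\rangle=-\Tr(H\Theta\sin\Theta)$. Since $H^2\preceq H/2$, we also have $\|K\|^2\le\|H(e^{-\xi}-I)\|^2\le\Tr(H(I-\cos\Theta))$. For $\theta=2x\in[0,\pi/\sqrt2]$,
\[
2\theta\sin\theta-(1-\cos\theta)=\theta^2\sinc x\,\big(2\cos x-\tfrac12\sinc x\big)\ge0.8\cdot0.38\,\theta^2\ge\theta^2/4.
\]
Hence $d_+^2\le\|\xi+K\|^2\le d^2-\frac14\Tr(H\Theta^2)$.
\end{proof}

\section{Global convergence of Riemannian gradient descent}\label{sec:conv}

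By Proposition \ref{prop:local}, the main task is to bound the time until $\lambda(X_t)$ is almost nonnegative. We first reduce this to the same question for a perturbed iteration, which is used only in the analysis. For $y=(y_1,\dots,y_T)\in\so^T$, define $X_t^y=X_t^y(X_0)$ by
\[
X_0^y=X_0,\qquad X_t^y=g(X_{t-1}^y)\,e^{y_t}.
\]

\begin{proposition}[A random start simulates noise]\label{prop:shadow}
There is an absolute constant $c_0\in(0,1]$ with the following property. If $\|y\|\le c_0n^{-2}T^{-5}$, then there is a diffeomorphism $\Phi$ of $G$, with Jacobian determinant at least $\frac12$, such that
\[
\dist\big(X_T^y(\Phi(X_0)),\,g^T(X_0)\big)\le1/T\quad\text{for all }X_0\in G,
\]
where $g^T$ denotes the $T$-th iterate of $g$.
\end{proposition}

\begin{proof}
On the space $G^{T+1}$ of all paths $(X_0,\dots,X_T)$, put $F_t=g(X_{t-1})^{-1}X_t$. The map from a path to $(X_0,F_1,\dots,F_T)$ is a diffeomorphism onto $G\times\mathbb{SO}(n)^T$. It preserves volume, by Fubini's theorem and invariance. The orbits of $g$ are the paths with all $F_t=I$.

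If each $X_t$ moves with velocity $X_t\xi_t$, then $F_t$ moves with velocity $F_t(\cD\xi)_t$, where
\[
(\cD\xi)_t=\xi_t-F_t^{-1}\big(J(X_{t-1})\xi_{t-1}\big)F_t
\]
and, with $K=\sk(CX)$,
\[
J(X)\zeta=e^K\zeta e^{-K}-\int_0^1e^{xK}\sk(CX\zeta)e^{-xK}\,dx.
\]
The operator $\cD:\so^{T+1}\to\so^T$ is block bidiagonal and surjective at every path. The two formulas show that its derivative $\partial\cD$ along any unit tangent vector of $G^{T+1}$ has norm $O(1)$. The right inverse $\cD^\dagger=\cD^*(\cD\cD^*)^{-1}$ satisfies
\[
\partial\cD^\dagger=-\cD^\dagger(\partial\cD)\cD^\dagger+(I-\cD^\dagger\cD)(\partial\cD)^*(\cD\cD^*)^{-1},
\]
so $\|\partial\cD^\dagger\|=O(\|\cD^\dagger\|^2)$.

At an orbit of $g$, passing to the frames is an isometric change of variables that turns $(\cD\xi)_t$ into $\xi_t-A_{t-1}\xi_{t-1}$. The adjoint of this operator is the map $\alpha\mapsto\beta$ of Lemma \ref{lem:adj}. Hence $\|\cD^\dagger\|=O(T^2)$ at every orbit. Since $\|\partial\cD\|=O(1)$, the same bound holds within distance $cT^{-2}$ of the set of orbits, for an absolute $c>0$.

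Consider the smooth vector field on $G^{T+1}$ given by $\xi=\cD^\dagger y$. In this neighbourhood its norm is $O(T^2\|y\|)=O(c_0T^{-3})$. Its divergence is a sum of $O(n^2T)$ directional derivatives of components of $\cD^\dagger y$, so it is $O(n^2T^5\|y\|)=O(c_0)$ there. Take $c_0$ small. Then an integral curve that starts at an orbit stays in the neighbourhood up to time one and has length at most $1/T$. By Liouville's formula, the time-one map has Jacobian at least $\frac12$ at every orbit.

Since $\cD\xi=y$, the time-one map has the form
\[
(X_0,F_1,\dots,F_T)\mapsto(\Phi_F(X_0),F_1e^{y_1},\dots,F_Te^{y_T}).
\]
So each $\Phi_F$ is a diffeomorphism of $G$, and its Jacobian equals that of the whole map. We take $\Phi=\Phi_{(I,\dots,I)}$.
\end{proof}

We now study the effect of one perturbation during a window of $\tau$ steps. The iterate may travel far in this time, so we cannot linearize at a point. Instead we follow vectors on which the iteration has little effect.

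\begin{definition}
Fix an orbit with frames, $a\in[-\frac12,\frac12]$ and $\rho\in[1,\frac32]$. An \emph{$(a,\rho)$-track} is a sequence $w_0,\dots,w_\tau\in\mathbb R^n$ such that
\[
w_u=R_uw_{u+1}-\frac{r_u}{2\rho},\qquad\text{where }r_u=(S_u-aI)R_uw_{u+1}.
\]
Its \emph{cost} is $\sum_{u<\tau}(\|r_u\|+\|K_uw_{u+1}\|)$. It is \emph{normalized} if $\|w_0\|=1$.
\end{definition}

The linear map $w_{u+1}\mapsto w_u$ is invertible, so a track is determined by either endpoint. By \eqref{eq:R}, $\|w_{u+1}-w_u\|$ is at most half of the $u$-th term of the cost.

\begin{lemma}[Cheap tracks]\label{lem:cheap}
Let $0<\gamma\le\frac1{10}$ and $0<h\le\gamma^2/(100\tau)$. For a normalized $(a,\rho)$-track put $q_u=w_u^T(S_u-aI)w_u$. If $q_0\ge-11h$ and $q_\tau\le2h\|w_\tau\|^2$, then the cost is at most $\gamma$ and $q_0\le3h$.
\end{lemma}

\begin{proof}
Let $v=R_uw_{u+1}$. By $\|S_u-aI\|_2\le1$ and \eqref{eq:mono},
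\[
q_u\le v^T(S_u-aI)v-\Big(\frac1\rho-\frac1{4\rho^2}\Big)\|r_u\|^2\le q_{u+1}-\tfrac12\big(\|r_u\|^2+\|K_uw_{u+1}\|^2\big).
\]
If $\chi$ is the cost, then $\|w_\tau\|\le1+\chi/2$. Cauchy--Schwarz gives $\chi^2\le4\tau(q_\tau-q_0)\le52\tau h(1+\chi/2)^2$. This implies $\chi\le\gamma$, and then $q_0\le q_\tau\le3h$.
\end{proof}

\begin{lemma}[Separation]\label{lem:sep}
There is an absolute constant $\gamma\in(0,\frac1{10}]$ with the following property. Consider two orbits whose initial points satisfy $\lambda\ge-\omega$, with $\omega\ge0$. Let $a,b\in[-\frac12,\frac12]$ be such that
\[
\rho:=1-\frac{a+b}2\ge1,\qquad1+\omega\le\rho+\frac1{2\tau}.
\]
Let $w$ be an $(a,\rho)$-track of the first orbit and $z$ a $(b,\rho)$-track of the second, both normalized and of cost at most $\gamma$. If $\|\Delta_0\|\le\gamma$ and $|w_0^T\Delta_0z_0|\ge\|\Delta_0\|/100$, then $\|\Delta_0\|\le\rho^{-\tau}$.
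\end{lemma}

\begin{proof}
Let $\gamma_u$ be the sum of the $u$-th terms of the two costs, so that $\sum_u\gamma_u\le2\gamma$. All $w_u$ and $z_u$ have norm at most $2$. We claim that $p_u=w_u^T\Delta_uz_u$ satisfies both
\begin{equation}\label{eq:p}
p_{u+1}=\rho p_u+O(\gamma_u\|\Delta_u\|)\qquad\text{and}\qquad p_{u+1}=p_u+O(\gamma_u).
\end{equation}

Put $\alpha=w_{u+1}z_{u+1}^T$, $v=R_uw_{u+1}$ and $v'=R_u'z_{u+1}$. Let $r_u'=(S_u'-bI)v'$. Then $\|D\alpha\|=\|\cK\alpha\|=O(\gamma_u)$ and $\|\alpha-vv'^T\|=O(\gamma_u)$. By \eqref{eq:two},
\[
p_{u+1}=\langle\cos(D)\alpha-\cL\sinc(D)\alpha,\Delta_u\rangle=\langle(I-\cL)(vv'^T),\Delta_u\rangle+O(\gamma_u\|\Delta_u\|).
\]
The first relation in \eqref{eq:p} now follows from
\[
(I-\cL)(vv'^T)=\rho vv'^T-\tfrac12\big(r_uv'^T+vr_u'^T\big)=\rho w_uz_u^T-\frac{r_ur_u'^T}{4\rho}.
\]

For the second relation, recall that a step multiplies the orthogonal matrices $V^TV'$ and $U^TU'$ by $e^{\pm K/2}$ on the left and by $e^{\mp K'/2}$ on the right. These factors move $w_{u+1}$ and $z_{u+1}$ by $O(\gamma_u)$, so $p_{u+1}=w_{u+1}^T\Delta_uz_{u+1}+O(\gamma_u)$. As $\|\Delta_u\|_2\le2$, this equals $p_u+O(\gamma_u)$.

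We show by induction on $u\le\tau$ that
\begin{equation}\label{eq:ind}
\|\Delta_u\|\le2\rho^u\|\Delta_0\|\le\tfrac14.
\end{equation}
Suppose that this holds at all times before $u$. The bound $\lambda\ge-\omega$ persists by Proposition \ref{prop:mono}. Lemma \ref{lem:growth} then gives $\|\Delta_u\|\le(1+\omega)^u\|\Delta_0\|\le2\rho^u\|\Delta_0\|$. The first relation in \eqref{eq:p} gives $\rho^{-u}p_u=p_0+O(\gamma\|\Delta_0\|)$, so $|p_u|\ge\rho^u\|\Delta_0\|/200$ for small $\gamma$. The second gives $|p_u|=O(\gamma)$. Hence $\rho^u\|\Delta_0\|=O(\gamma)$, which proves \eqref{eq:ind} if $\gamma$ is small enough. The case $u=\tau$ proves the lemma.
\end{proof}

From now on $\gamma$ is the constant of Lemma \ref{lem:sep}. The potential below decreases when the lowest eigenvalues of $S$ rise. It also decreases when a constant fraction of them leaves the bottom of the spectrum, and this is why the dimension enters only through logarithms.

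\begin{proposition}[Progress in one window]\label{prop:window}
Let $0<\nu\le\frac12$, let $\tau\ge1/\nu$ be an integer, and let $0<s\le h:=\gamma^2/(200\tau\log n)$. Define
\[
\Psi(X)=-\lambda_1(X)+\max_{2\le j\le n}\big(10h\log j-\lambda_j(X)\big).
\]
If $\lambda(X)\le-\nu$ and $y$ is uniform in the ball $\{y\in\so:\|y\|\le s\}$, then
\[
\mathbb P\big(\Psi(g^\tau(Xe^y))>\Psi(X)-h\big)\le n^5s^{-1}e^{-\nu\tau/4}.
\]
\end{proposition}

\begin{proof}
Let $e_1,\dots,e_n$ be orthonormal eigenvectors of $S=\sym(CX)$ for the eigenvalues $\lambda_j=\lambda_j(X)$. Start the orbit of $Xe^y$ with the frame $(I,Xe^y)$, so that $\|S_0-S\|_2\le h$. By Proposition \ref{prop:mono}, the eigenvalues $\lambda_j^+$ of $S_\tau$ satisfy $\lambda_j^+\ge\lambda_j-h$. Call $y$ \emph{bad} if it belongs to the event in the statement, and fix a bad $y$.

\emph{Step 1: choice of $a$ and $b$.} Neither summand of $\Psi$ increases by more than $h$, so neither decreases by more than $2h$. Let $m\ge2$ attain the maximum in $\Psi(g^\tau(Xe^y))$ and put $b=\lambda_m$. Then $\lambda_j\ge\lambda_m^++10h\log(j/m)-2h$ for all $j\ge2$. Consequently
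\begin{equation}\label{eq:end}
\lambda_1^+\le\lambda_1+2h,\qquad\lambda_m^+\le b+2h,
\end{equation}
and $\lambda_j\ge b+10h\log(j/m)-3h$ for $j\ge2$. In particular $b\le\lambda_2+10h\log n$, and
\begin{equation}\label{eq:spec}
\lambda_j\ge b-10h\ \text{ for }j\ge\max\{2,m/2\},\qquad\lambda_j\ge b+18h\ \text{ for }j>9m.
\end{equation}
We say that $\lambda_1$ is \emph{isolated} if $\lambda_2-\lambda_1\ge8h$. Put $a=\lambda_1$ in that case and $a=b$ otherwise. In both cases
\begin{equation}\label{eq:level}
\tfrac12(a+b)\le\lambda(X)+4h+10h\log n\le\lambda(X)+\tfrac1{4\tau}.
\end{equation}
Hence $\rho=1-\frac12(a+b)$ and $\omega=s-\lambda(X)$ satisfy $\rho\ge1+\nu/2$ and $1+\omega\le\rho+\frac1{2\tau}$. Note that $a$, $b$ and $\rho$ depend on $y$ only through $m$.

\emph{Step 2: construction of two tracks.} We show that there are indices $i\ne j$, an $(a,\rho)$-track $w$ and a $(b,\rho)$-track $z$, both normalized and of cost at most $\gamma$, with
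\begin{equation}\label{eq:pair}
(e_i^Tw_0)^2\ge\tfrac1{54},\qquad e_i^Tz_0=0,\qquad(e_j^Tz_0)^2\ge\tfrac1{54}.
\end{equation}

Consider the $(b,\rho)$-tracks that end in the span of the first $m$ eigenvectors of $S_\tau$ and start orthogonal to all $e_k$ with $k<m/2$. Their initial vectors form a space $\mathcal W$ of dimension at least $\lfloor m/2\rfloor+1$. Let $\mathcal W'\subseteq\mathcal W$ be a subspace of dimension at least $m/3$, orthogonal to $e_1$ if $\lambda_1$ is isolated.

Vectors in $\mathcal W'$ involve only those $e_k$ with $\lambda_k\ge b-10h$. For $k\ge2$ this is \eqref{eq:spec}. The index $k=1$ can occur only if $m=2$ and $\lambda_1$ is not isolated, and then $\lambda_1>b-8h$. Together with \eqref{eq:end}, this shows that Lemma \ref{lem:cheap} applies to the track of every unit vector $v\in\mathcal W'$. So this track has cost at most $\gamma$, and $v^T(S-bI)v\le4h$, that is,
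\[
\sum_k(\lambda_k-b+10h)(e_k^Tv)^2\le14h.
\]
All terms are nonnegative, so \eqref{eq:spec} gives $\sum_{k\le9m}(e_k^Tv)^2\ge\frac12$. Let $\Pi$ be the orthogonal projection onto $\mathcal W'$. Summing over an orthonormal basis of $\mathcal W'$ gives $\sum_{k\le9m}\|\Pi e_k\|^2\ge m/6$. Thus, for some $k$, the unit vector $v=\Pi e_k/\|\Pi e_k\|\in\mathcal W'$ has $(e_k^Tv)^2\ge\frac1{54}$.

If $\lambda_1$ is not isolated, the choice $\mathcal W'=\mathcal W$ provides $w$ and $i$. If it is isolated, let $i=1$ and let $w$ be a normalized $(\lambda_1,\rho)$-track that ends in an eigenvector of $S_\tau$ for $\lambda_1^+$. By \eqref{eq:end} and Lemma \ref{lem:cheap}, its cost is at most $\gamma$ and
\[
8h\big(1-(e_1^Tw_0)^2\big)\le w_0^T(S-\lambda_1I)w_0\le4h,
\]
so $(e_1^Tw_0)^2\ge\frac12$. In both cases $\mathcal W'=\mathcal W\cap e_i^\perp$ has dimension at least $\lfloor m/2\rfloor\ge m/3$, and it provides $z$ and $j$.

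\emph{Step 3: the bad set is thin.} For $m$ satisfying \eqref{eq:level} and $i\ne j$, let $B_{mij}$ be the compact set of all $y$ in the ball whose orbit has two tracks as in Step 2. There are at most $n^3$ such sets, and they cover the bad set.

Suppose that $y,y'\in B_{mij}$ and $y'-y=x(e_ie_j^T-e_je_i^T)/\sqrt2$. For their two orbits, $\Delta_0=e^{-y}e^{y'}-I$. By \eqref{eq:exp} and $s\le10^{-4}$,
\[
\|\Delta_0-(y'-y)\|\le s|x|,\qquad|x|/2\le\|\Delta_0\|\le|x|\le2s\le\gamma.
\]
Take $w$ from the orbit of $y$ and $z$ from the orbit of $y'$. By \eqref{eq:pair},
\[
|w_0^T\Delta_0z_0|\ge\Big(\frac1{54\sqrt2}-s\Big)|x|\ge\frac{\|\Delta_0\|}{100}.
\]
Lemma \ref{lem:sep} gives $|x|\le2\rho^{-\tau}\le2e^{-\nu\tau/4}$.

So $B_{mij}$ meets every line of a fixed direction in a set of length at most $2e^{-\nu\tau/4}$. The volume of the ball is at least $2s/\dim\so$ times that of a central hyperplane section. By Fubini's theorem, $\mathbb P(y\in B_{mij})\le n^2s^{-1}e^{-\nu\tau/4}$, and a union bound finishes the proof.
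\end{proof}

For $\nu,\delta\in(0,\frac12]$ we write
\[
\mathcal T(\nu,\delta)=\frac{\log n}{\nu}\log^2\frac n{\nu\delta}.
\]

\begin{proposition}[Decay of negative curvature]\label{prop:convex}
There is $T=O(\mathcal T(\nu,\delta))$ such that, for $X_0$ uniform in $G$, with probability at least $1-\delta$ we have $\lambda(g^t(X_0))\ge-\nu$ for all $t\ge T$.
\end{proposition}

\begin{proof}
Let $\ell\ge1$ be an integer, to be chosen below. Put $\nu_k=2^{-k-2}$ for $1\le k\le k_*$, where $k_*$ is the first index with $\nu_{k_*}\le\nu/4$. Put $\tau_k=4\ell/\nu_k$, and let $h_k$ and $\Psi_k$ be the corresponding quantities in Proposition \ref{prop:window}. The integer $N=\lceil9\nu_k/h_k\rceil=O(\ell\log n)$ does not depend on $k$. Let
\[
T=1+N\sum_k\tau_k=O(\nu^{-1}\ell^2\log n),\qquad s=c_0n^{-2}T^{-6}.
\]
Then $s\le1/T\le\nu_k/N\le h_k$ for all $k$.

Divide the time from $1$ to $T$ into stages $k=1,\dots,k_*$, where stage $k$ consists of $N$ windows of length $\tau_k$. If a window starts at time $t$, let $y_t$ be an independent uniform element of the ball of radius $s$. Otherwise let $y_t=0$. Each window thus takes its initial point $X=g(X_{t-1}^y)$ to $g^{\tau_k}(Xe^{y_t})$, and the last one ends at $X_T^y$.

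Fix $X_0$ and apply Proposition \ref{prop:window} conditionally on the past. Every window of stage $k$ that starts with $\lambda\le-\nu_k$ decreases $\Psi_k$ by at least $h_k$, outside an event of total probability at most
\[
Tn^5s^{-1}e^{-\ell}=c_0^{-1}(nT)^7e^{-\ell}=O\big((n^2/\nu)^7e^{-\ell/2}\big).
\]
We choose $\ell=O(\log(n/(\nu\delta)))$ so that this is at most $\delta/2$.

Outside this event, we claim that a stage that starts with $\lambda\ge-4\nu_k$ ends with $\lambda\ge-2\nu_k$. If one of its windows starts with $\lambda>-\nu_k$, this follows from Proposition \ref{prop:mono}, because the perturbations lower $\lambda$ by at most $Ns\le\nu_k$ in total. Otherwise $\Psi_k$ decreases by at least $Nh_k\ge9\nu_k$ during the stage. Since $-2\lambda\le\Psi_k\le-2\lambda+\nu_k$, the stage then ends with $\lambda\ge0$. This proves the claim. The first stage starts with $\lambda\ge-\frac12=-4\nu_1$, so by induction
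\begin{equation}\label{eq:noisy}
\mathbb P_y\big(\lambda(X_T^y(X_0))<-\nu/2\big)\le\delta/2\quad\text{for every }X_0.
\end{equation}

Now fix $y$. As $\|y\|\le Ts$, Proposition \ref{prop:shadow} applies. Since $1/T\le\nu/2$, the map $\Phi$ sends $\{\lambda\circ g^T<-\nu\}$ into $\{\lambda\circ X_T^y<-\nu/2\}$. Therefore
\[
\mathbb P_{X_0}\big(\lambda(g^T(X_0))<-\nu\big)\le2\,\mathbb P_{X_0}\big(\lambda(X_T^y(X_0))<-\nu/2\big).
\]
Averaging over $y$ and using \eqref{eq:noisy} bounds the left side by $\delta$. Proposition \ref{prop:mono} extends the conclusion to all $t\ge T$.
\end{proof}

We can now state the main results, for general $C$ and $\eta$. In their proofs we again replace $C$ by $\eta C$.

\begin{theorem}[Global linear convergence]\label{thm:main}
Let $C\ne0$ have any rank, let $0<\eta\le1/(2\sigma_1)$, and let $X_t$ be the iterates of \eqref{eq:RGD}.
\begin{enumerate}
\item[(a)] For $\delta\in(0,\frac12]$ there is $T_0=O(\mathcal T(\eta\mu,\delta))$ such that, if $X_0$ is uniform in $G$, then with probability at least $1-\delta$
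\[
\dist(X_t,\cX_*)\le(1-\eta\mu)^{t-T_0}\quad\text{for all }t\ge T_0.
\]
\item[(b)] For every $X_0$ with $\dist(X_0,\cX_*)<\pi$ and all $t\ge0$,
\[
\dist^2(X_t,\cX_*)\le(1-\eta\mu/4)^t\dist^2(X_0,\cX_*).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (b) follows from Proposition \ref{prop:local}(d) by induction.

For (a), apply Proposition \ref{prop:convex} with $\nu=\mu/5$ and assume that its conclusion holds. For $t\ge T$, parts (a) and (b) of Proposition \ref{prop:local} give $\nu d_t^2\le E_t/2$, then $E_t\le4\|K_t\|d_t$, and so $\|K_t\|^2\ge\mu E_t/40$. By Proposition \ref{prop:mono},
\[
E_{t+1}\le E_t-\|K_t\|^2\le(1-\mu/40)E_t.
\]
We have $E_T\le2n$ and $d_t^2\le5E_t/(2\mu)$. Hence $d_{T_0}\le\mu/2$ for a deterministic $T_0=T+O(\mu^{-1}\log(n/\mu))$.

From then on, Proposition \ref{prop:local}(c) gives $d_{t+1}\le(1-\mu/2)d_t$, so $\sum_{t\ge T_0}d_t\le1$. It also gives $d_{t+1}\le(1-\mu)(1+d_t/2)d_t$. Thus
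\begin{equation}\label{eq:final}
d_t\le e^{1/2}d_{T_0}(1-\mu)^{t-T_0}\le(1-\mu)^{t-T_0},
\end{equation}
as claimed.
\end{proof}

\begin{remark}
Since $\mu\ge\sigma_n$ and $\frac14>\frac2{\pi^2}$, part (b) implies \eqref{eq:AV}, and its step size need not depend on $d_0$. Part (a) with $\eta=1/(2\sigma_1)$ gives the iteration count in the abstract.
\end{remark}

\begin{remark}[Sharpness]
Let $C$ be invertible, normalize $\eta=1$, and write $X_*=X_te^{\xi_t}$ with $\|\xi_0\|\le\mu/2$. Then $\xi_{t+1}=(I-\cH_*)\xi_t+O(\|\xi_t\|^2)$. If $\zeta$ is a unit eigenvector of $\cH_*$ for $\mu$, the first inequality in \eqref{eq:final} yields
\[
(1-\mu)^{-t}\langle\zeta,\xi_t\rangle=\langle\zeta,\xi_0\rangle+O(\|\xi_0\|^2/\mu).
\]
So a nonempty open set of starting points converges exactly at the rate $1-\mu$, and no smaller factor is valid in (a) for all $\delta$.

For $n=2$, the angle between $X_t$ and $X_*$ obeys $\theta_{t+1}=\theta_t-\mu\sin\theta_t$. Hence $\pi-|\theta_t|$ grows by a factor of at most $1+\mu$ per step. It starts below $2\pi\delta$ with probability $2\delta$, which forces $T_0\ge\mu^{-1}\log(1/(\pi\delta))$.
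\end{remark}

When $\mu$ is very small, the following bound is more useful. It is a global counterpart of Theorem 11 in \cite{AV}, with rate $n/(\eta t)$ up to logarithmic factors.

\begin{theorem}[Global algebraic convergence]\label{thm:gapfree}
Let $0<\eta\le1/(2\sigma_1)$ and $\nu,\delta\in(0,\frac12]$, and let $X_0$ be uniform in $G$. There is $T_1=O(\mathcal T(\nu,\delta))$ such that, with probability at least $1-\delta$, we have $f(X_t)-f_*\le4n\nu/\eta$ for all $t\ge T_1$.
\end{theorem}

\begin{proof}
Assume the conclusion of Proposition \ref{prop:convex} and put $x_t=E_t-4n\nu$, which is nonincreasing. For $t\ge T$, Proposition \ref{prop:local}(b) gives $x_t\le4\sqrt n\|K_t\|$. As long as the sequence is positive, we thus have $x_{t+1}\le x_t-x_t^2/(16n)$, and $1/x_t$ grows by at least $1/(16n)$ per step. After $\lceil4/\nu\rceil$ more steps $x_t\le4n\nu$, that is, $E_t\le8n\nu$.
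\end{proof}

\begin{corollary}[Rectangular matrices]\label{cor:rect}
Let $B\in\mathbb R^{n\times p}$, $p<n$, have singular values $\sigma_1\ge\dots\ge\sigma_p>0$ and polar factor $Y_*$. Let $Y_0$ be uniform on the Stiefel manifold, let $0<\eta\le1/(2\sigma_1)$ and $\delta\in(0,\frac12]$, and put
\begin{equation}\label{eq:stiefel}
Y_{t+1}=e^{\eta\sk(BY_t^T)}\,Y_t.
\end{equation}
There is $T_0=O(\mathcal T(\eta\sigma_p/2,\delta))$ such that, with probability at least $1-\delta$,
\[
\|Y_t-Y_*\|\le(1-\eta\sigma_p/2)^{t-T_0}\quad\text{for all }t\ge T_0.
\]
\end{corollary}

\begin{proof}
Take $C=[B\ \ 0]^T$ and $G=\mathbb{SO}(n)$, so that $\mu=\sigma_p/2$. Let $Y$ consist of the first $p$ columns of $X$. It is uniform if $X$ is, and $XC=YB^T$. Since $Xe^{-\eta\sk(CX)}=e^{-\eta\sk(XC)}X$, iteration \eqref{eq:RGD} induces \eqref{eq:stiefel}. Finally, $f(X)=-\Tr(B^TY)$ is minimal exactly when $Y=Y_*$, so $\|Y-Y_*\|\le\dist(X,\cX_*)$. The claim follows from Theorem \ref{thm:main}(a).
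\end{proof}

Iteration \eqref{eq:stiefel} is Riemannian gradient descent for $-\Tr(B^TY)$, with step size $\eta/2$, in the canonical metric of the Stiefel manifold \cite{EAS}.

\section{Discussion}

Gradient descent for the polar factor needs no good initial guess, no injected noise and no invertibility. The reason is that the Hessian increases along its orbits, a property that holds on the whole group.

Some questions remain open. Our bound on $T_0$ has three logarithmic factors, while the lower bound has one, and our absolute constants are large. We have not treated step sizes above $1/(2\sigma_1)$, other retractions, or the Euclidean metric on the Stiefel manifold. Finally, the proof of Proposition \ref{prop:shadow} uses little besides smoothness and inequality \eqref{eq:lyap}. It may therefore be useful for other nonconvex problems whose Hessian is monotone along gradient descent.

\end{document}
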